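\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\1}{\mathbf 1}
\newcommand{\fo}{f^{\circ}}
\newcommand{\zo}{z^{\circ}}
\newcommand{\fw}{f^{FI}}

\begin{document}

\title{On the Worst-Case Efficiency of Private Information in Bayesian Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who observes random link delays and dictates every route saves travel time with respect to the best state-independent routing. We ask which fraction of this saving survives when she can react to the state only by sending private messages to selfish users. We consider arbitrary networks with $n$ nodes and one origin-destination pair, in which the free-flow times are independent and the best state-independent flow uses every link. That flow is sustained by flat marginal-cost tolls. For affine delays these can be dropped if all paths have equal expected free-flow time. Our main result is that, for affine delays, the worst-case fraction is $(2+o(1))/\ln n$. The guarantee holds for shocks of any size. It is obtained by showing only part of the users one path each, sampled from the full information equilibrium. The matching bound holds for all private policies, including garbled ones, and needs a single random link. For polynomial delays of degree $p\ge2$, the worst-case fraction in the limit of small shocks is $n^{1-p+o(1)}$.
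\end{abstract}

\section{Introduction}

Navigation services know more about the current state of a road network than drivers do, and they can address each driver separately. Information is therefore a possible means of traffic control. Tolls that follow every accident and storm would induce the system optimum, but they are hard to deploy, whereas messages can be changed at no cost. One would like to know how much of the benefit of state-dependent control can be obtained from messages.

Information design for routing games goes back to \cite{das,tavafoghi}. Public and private policies are compared in \cite{massicot}, optimal policies are computed in \cite{zhu}, and the underlying equilibrium notion is studied in \cite{koessler}. The role of topology for public signals is analyzed in \cite{griesbach}, and signals are combined with tolls in \cite{ferguson}. In transport economics, the relative efficiency of information, flat tolls and fluctuating tolls was assessed by simulation in \cite{verhoef}.

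The closest work is that of Ambrogio, Cianfanelli and Como \cite{acc}. They characterize when private signals induce exactly the system optimum, assuming affine delays, one origin-destination pair, an injective link-path incidence matrix, and an optimum that uses all paths in all states. On parallel links, uncorrelated free-flow times with equal means suffice. Their examples show that optimality can be lost either through correlation or through the topology, but not how much is lost. Quantifying the suboptimality of the best policy is listed as an open direction in \cite{cdc}.

In this paper, we determine the worst-case loss. We take as baseline the best state-independent flow, sustained by flat tolls, and call \emph{efficiency} the fraction of the gap between this baseline and the system optimum that private signals close. We assume one origin-destination pair and a baseline that uses every link. The topology is arbitrary, and the shocks may be large enough to empty links. For networks with $n$ nodes and independent free-flow times, we prove the following.
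\begin{itemize}
\item With affine delays, the worst-case efficiency is $2/(\ln n+O(\ln\ln n))$ (Theorem~\ref{thm:affine}). The bad instances need no tolls and satisfy all the standing assumptions of \cite{acc}.
\item With polynomial delays of degree $p\ge2$, the worst-case efficiency for vanishing shocks is $n^{1-p+o(1)}$ (Theorem~\ref{thm:poly}).
\end{itemize}
The guarantees extend to independent events that each delay many links by a common amount. With unrestricted correlation, the efficiency can be $O(1/n)$ already for affine delays (Example~\ref{ex:corr}). Thus the two obstacles found in \cite{acc} have very different prices. In contrast with the price of anarchy \cite{roughgarden}, the worst case deteriorates with the size of the network. Finally, for affine delays and small uncorrelated shocks whose variances are proportional to the link slopes, we show that no topology causes any loss (Proposition~\ref{prp:exact}).

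Some ingredients come from earlier work. Informing only part of the users is an old idea \cite{mahmassani}, and differentiating the equilibrium potential with respect to the informed mass is taken from \cite{wu}. Comparing optimal flows along cycles is standard \cite{granot}, and so is aggregating obedience constraints by a stochastic matrix \cite{hart,myerson}. The new steps are a bound on the value of a sampled path, its use in a differential inequality for the potential, and a family of networks on which the resulting estimate is sharp.

Section~\ref{sec:model} presents the model. Section~\ref{sec:prelim} introduces the rules that we use. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} the examples that prove their tightness, and Section~\ref{sec:concl} some open problems.

\subsection{Notation}
We write $x^\top$ for the transpose of $x$, $\1$ for the all-ones vector, $\1_{\mc I}$ for the indicator vector of a set $\mc I$, and $I$ for the identity matrix. Primes denote derivatives. Inequalities between vectors are entrywise. A matrix is stochastic if its columns are probability vectors.

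\section{Problem formulation and preliminary results}\label{sec:model}

\subsection{Transportation network model}
A unit mass of users travels from node $o$ to node $d$ of a directed multigraph with $n$ nodes and link set $\mc E$. Let $\Gamma\neq\emptyset$ be the set of simple $(o,d)$-paths, $A$ the link-path incidence matrix, $\mc Z$ the simplex on $\Gamma$, and $\mc F=A\mc Z$ the set of link flows.

Let $\hat{\mc F}\supseteq\mc F$ consist of all nonnegative link vectors that carry one unit from $o$ to $d$ and conserve flow elsewhere. Its elements with acyclic support lie in $\mc F$. Removing flow from a directed cycle lowers any sum of strictly increasing functions of the link flows. Hence a minimizer of such a sum over $\mc F$ has acyclic support and is also a minimizer over $\hat{\mc F}$.

The delay on link $e$ is
$$\tau_e(\theta_e,f_e)=\theta_e+\ell_e(f_e),$$
where $\ell_e$ is a nonzero polynomial of degree at most $p$, with nonnegative coefficients and $\ell_e(0)=0$. In the affine case $p=1$ we write $\ell_e(f_e)=r_ef_e$, $\langle x,y\rangle=\sum_er_ex_ey_e$ and $\|x\|_r^2=\langle x,x\rangle$. The network state $\Theta$ is a random vector in $\R_+^{\mc E}$ with mean $\bar\theta$ and finite second moments.

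\begin{assumption}\label{ass:ind}
$\Theta=\bar\theta+\sum_{k=1}^KX_kb^k$, where $X_1,\dots,X_K$ are independent with zero mean, each $b^k$ is an integer vector, and the entries of each $A^\top b^k$ differ by at most $w\ge1$.
\end{assumption}

Independent free-flow times correspond to $w=1$. Independent events, each adding a common random delay to an arbitrary set of links, correspond to $w\le n$.

The system cost of a random flow $f$ is $C(f)=\E[\sum_ef_e\tau_e(\Theta_e,f_e)]$. It is minimized by the \emph{system optimum} $f^*(\Theta)$, where $f^*(\theta)$ minimizes the total delay in state $\theta$. Among deterministic flows it is minimized by $\fo=f^*(\bar\theta)$. Put
$$\rho^\circ_e=\fo_e\,\ell_e'(\fo_e),\qquad \mu=\bar\theta+\ell(\fo)+\rho^\circ.$$
The optimality of $\fo$ reads
\begin{equation}\label{eq:mu}
\mu^\top(f-\fo)\ge0\qquad\forall f\in\mc F.
\end{equation}

\begin{assumption}\label{ass:supp}
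$\fo_e>0$ for every link $e$.
\end{assumption}

Under Assumption~\ref{ass:supp} the network is acyclic and \eqref{eq:mu} holds with equality, because $\fo$ can be moved inside $\hat{\mc F}$ in both directions $\pm(f-\fo)$. The assumption concerns only the mean state. Once links lying on no path are deleted, it follows from the assumptions of \cite{acc}, under which the optimal path flow is positive and affine in the state.

\subsection{Information structure and equilibrium}
A \emph{policy} is a random probability vector $\pi$ on a finite message set $\mc M$, jointly distributed with $\Theta$. Given $(\Theta,\pi)$, a mass $\pi_m$ of users privately receives message $m$, and each user receives it with probability $\pi_m$. If $\pi$ is a function of $\Theta$, it is a \emph{rule} in the sense of \cite{acc}. Otherwise it is \emph{garbled}.

The response of the users is a stochastic matrix $y$ in $\R^{\Gamma\times\mc M}$. It produces the path flow $z=y\pi$ and the link flow $f=Az$. Under deterministic (\emph{flat}) tolls $\rho\ge0$, the path costs are $c=A^\top(\tau(\Theta,f)+\rho)$. Tolls are transfers and do not enter $C$.

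\begin{definition}
The flow $f$ is a \emph{Bayesian Wardrop equilibrium} (BWE) if $y_{\gamma m}>0$ implies $\E[\pi_m(c_\gamma-c_{\hat\gamma})]\le0$ for all $\hat\gamma$ in $\Gamma$.
\end{definition}

Multiplying by $y_{\gamma m}$ and summing over $m$, we see that every BWE satisfies the \emph{obedience constraints}
\begin{equation}\label{eq:ob}
\E[z_\gamma(c_\gamma-c_{\hat\gamma})]\le0\qquad\forall\gamma,\hat\gamma\in\Gamma.
\end{equation}
Conversely, if $z$ satisfies \eqref{eq:ob}, then $Az$ is a BWE of the policy $\pi=z$. We use the following known fact.

\begin{proposition}[{\cite[Proposition 2]{acc}}]\label{prp:pot}
For a rule $\pi$, the flow $f=Ay\pi$ is a BWE if and only if $y$ minimizes, among all responses, the potential
$$\Phi(f)=\E\Big[\sum_e\int_0^{f_e}(\tau_e(\Theta_e,s)+\rho_e)\,ds\Big].$$
The BWE is unique.
\end{proposition}

\subsection{Problem formulation}
Unless stated otherwise, the tolls are $\rho=\rho^\circ$. By \eqref{eq:mu}, the equilibrium without information is then $\fo$. What remains to be gained is
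$$G=C(\fo)-C(f^*),$$
the value of observing the state for a planner who dictates all routes. We assume $G>0$.

\begin{definition}
The \emph{efficiency} of a flow $f$ is $\eta(f)=(C(\fo)-C(f))/G$. The efficiency $\eta^*$ of an instance is the supremum of $\eta(f)$ over the BWEs of all policies.
\end{definition}

\begin{remark}\label{rem:toll}
If $A^\top\rho^\circ$ is a multiple of $\1$, the tolls affect no decision, and we call the instance \emph{toll-free}. This happens under Assumption~\ref{ass:supp} when $\ell_e(f_e)=r_ef_e^p$ for all $e$ and all paths have the same expected free-flow time, since then $\mu=\bar\theta+(1+1/p)\rho^\circ$. In particular, it happens under the condition $\Delta=0$ of \cite{acc}.
\end{remark}

\section{Preliminary considerations}\label{sec:prelim}

Full disclosure gives no guarantee. With affine delays and full-support equilibria, it costs as much as no disclosure \cite[Proposition 3]{acc}, because informed users crowd a favorable path until its advantage disappears. This section studies rules that limit both how many users are informed and what they learn.

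\subsection{Savings and potential}
For $f$ in $\mc F$, define
\begin{align*}
L(f)&=-(\mu+\Theta-\bar\theta)^\top(f-\fo), &
Q(f)&=\sum_e\int_{\fo_e}^{f_e}(f_e-s)\ell_e'(s)\,ds,\\
P(f)&=\sum_e\int_{\fo_e}^{f_e}(s-\fo_e)\ell_e'(s)\,ds, &
N(f)&=\sum_e\int_{\fo_e}^{f_e}(f_e-s)\big(\ell_e'(s)+s\ell_e''(s)\big)ds.
\end{align*}
The functions $Q,P,N$ are nonnegative, $Q$ is strictly convex, and $\nabla Q(f)^\top(f-\fo)=Q(f)+P(f)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Phi(\fo)-\Phi(f)=\E[(L-Q)(f)],\qquad C(\fo)-C(f)=\E[(L-Q-N)(f)].
\end{equation}
For affine delays, $Q=P=N=\frac12\|f-\fo\|_r^2$. In general,
\begin{equation}\label{eq:NQP}
N\le pQ,\qquad Q\le pP.
\end{equation}
The first inequality follows from $s\ell_e''\le(p-1)\ell_e'$. We check the second link by link. If $f_e\ge\fo_e$, it holds with factor $1$ because $\ell_e'$ is nondecreasing. Otherwise, substitute $s=f_e+u(\fo_e-f_e)$. Then $\ell_e'$ is a nonnegative combination of the powers $u^k$ with $k\le p-1$, and $\int_0^1u^{k+1}du=(k+1)\int_0^1(1-u)u^kdu$.

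\subsection{Rationed rules}
Let $\fw(\theta)$ be the full information equilibrium, that is, the maximizer of $L-Q$ over $\mc F$ when $\Theta=\theta$. It is continuous in $\theta$, has acyclic support, and satisfies $\fw(\bar\theta)=\fo$.

Given $f$ in $\mc F$ with acyclic support, consider the walk that starts at $o$ and leaves each node along a link chosen with probability proportional to its flow. By induction along a topological order, it uses link $e$ with probability $f_e$. Thus the law $\zeta(f)\in\mc Z$ of its path satisfies $A\zeta(f)=f$.

\begin{definition}
For $t$ in $[0,1]$, the \emph{rationed rule} $\pi^t$ sends a blank message to a mass $1-t$ of users and, for each path $\gamma$, message $\gamma$ to a mass $t\,\zeta_\gamma(\fw(\theta))$. Its BWE is denoted by $f^t$.
\end{definition}

Users need not follow the path that they are shown. If obedient recommendations are desired, the planner can recommend the equilibrium path flow instead. The flows produced by responses to $\pi^t$ form the set
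$$\mc H_t=(1-t)\mc F+t\mc H_1,\qquad \mc H_1=\Big\{\theta\mapsto\sum_\gamma\zeta_\gamma(\fw(\theta))\,h^\gamma:\ h^\gamma\in\mc F\Big\}.$$
Since $\fw$ belongs to $\mc H_1$, we have $f^1=\fw$. By the maximum theorem and uniqueness of the BWE, $C(f^t)$ is continuous in $t$.

\begin{proposition}\label{prp:tv}
If $f,\hat f$ in $\mc F$ have acyclic supports, then $\|\zeta(f)-\zeta(\hat f)\|_1\le2\|f-\hat f\|_1$.
\end{proposition}
\begin{proof}
Couple the two walks maximally at each step until they separate. Consider a node with outflows $F$ and $\hat F$, say $0<F\le\hat F$. The walks reach it together with probability at most $F$. Given this, they separate there with probability
$$\sum_e\big(\hat f_e/\hat F-f_e/F\big)^+\le\frac1F\sum_e|\hat f_e-f_e|,$$
where $e$ ranges over the links leaving the node. Summing over the nodes, the paths differ with probability at most $\|f-\hat f\|_1$.
\end{proof}

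Define
$$S=-\E[(\Theta-\bar\theta)^\top\fw(\Theta)],\qquad V=nwS.$$
The next result is the key estimate. It bounds what a user can gain from one sampled path, however she uses it, in terms of the free-flow time $S$ that she saves by following it.

\begin{proposition}\label{prp:value}
Let Assumption~\ref{ass:ind} hold. Then $\E[L(h(\Theta))]\le V$ for every $h$ in $\mc H_1$.
\end{proposition}
\begin{proof}
Fix $k$ and write $X=X_k$, $b=b^k$. Obtain $\hat\Theta$ from $\Theta$ by replacing $X$ with an independent copy $\hat X$. For every bounded measurable $\varphi$,
\begin{equation}\label{eq:sym}
\E[X\varphi(\Theta)]=\tfrac12\E[(X-\hat X)(\varphi(\Theta)-\varphi(\hat\Theta))].
\end{equation}

Let $f=\fw(\Theta)$ and $\hat f=\fw(\hat\Theta)$. By flow decomposition \cite[Section 3.5]{amo}, the circulation $f-\hat f$ is a finite sum $\sum_\chi x_\chi\chi$ with $x_\chi>0$. Here each $\chi$ is the signed incidence vector of a simple undirected cycle, and its nonzero entries have the signs of $f-\hat f$. For small $\epsilon>0$, both $f-\epsilon\chi$ and $\hat f+\epsilon\chi$ lie in $\hat{\mc F}$. Therefore
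$$(\Theta+\rho^\circ+\ell(f))^\top\chi\le0\le(\hat\Theta+\rho^\circ+\ell(\hat f))^\top\chi,$$
and so $(X-\hat X)\,b^\top\chi\le-(\ell(f)-\ell(\hat f))^\top\chi<0$. As $b^\top\chi$ is an integer, we get $-(X-\hat X)\,b^\top\chi\ge|X-\hat X|$. Each cycle has at most $n$ links, hence
\begin{equation}\label{eq:ripple}
|X-\hat X|\,\|f-\hat f\|_1\le-n(X-\hat X)\,b^\top(f-\hat f).
\end{equation}

The numbers $b^\top h^\gamma$ lie in an interval of length $w$. By Proposition~\ref{prp:tv},
$$|b^\top(h(\Theta)-h(\hat\Theta))|\le\tfrac w2\|\zeta(f)-\zeta(\hat f)\|_1\le w\|f-\hat f\|_1.$$
Combining this with \eqref{eq:ripple} and using \eqref{eq:sym} twice, we obtain
$$-\E[X\,b^\top h(\Theta)]\le-nw\,\E[X\,b^\top\fw(\Theta)].$$
Summing over $k$ gives $-\E[(\Theta-\bar\theta)^\top h(\Theta)]\le V$. The claim follows from \eqref{eq:mu}.
\end{proof}

By Proposition~\ref{prp:pot} and \eqref{eq:taylor}, $f^t$ attains
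$$D(t)=\max_{f\in\mc H_t}\E[(L-Q)(f)].$$

\begin{proposition}\label{prp:D}
Let Assumption~\ref{ass:ind} hold. Then:
\begin{enumerate}
\item[(i)] $D$ is concave, nondecreasing and continuous, with $0\le D(t)\le Vt$ and $D(1)\ge G$;
\item[(ii)] $tD'(t)\le D(t)-\E[P(f^t)]$ for almost every $t$;
\item[(iii)] if $\mu^\top(\fw(\Theta)-\fo)=0$ almost surely, as is the case under Assumption~\ref{ass:supp}, then $V\le(p+1)nwD(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The sets $\mc F\subseteq\mc H_1$ are convex. Hence $\mc H_t$ increases with $t$ and $\{(t,f):f\in\mc H_t\}$ is convex, which gives monotonicity and concavity. The flow $\fo$ shows that $D\ge0$. Since $L$ is affine and $Q\ge0$, \eqref{eq:mu} and Proposition~\ref{prp:value} give $D(t)\le Vt$. These properties imply continuity on $[0,1]$. Finally, $(L-Q)(\fw)\ge(L-Q-N)(f^*)$ in every state.

(ii) For $\lambda$ in $[0,1]$, the flow $\fo+\lambda(f^t-\fo)$ lies in $\mc H_{\lambda t}$. Thus
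$$D(\lambda t)\ge\E[\lambda L(f^t)-Q(\fo+\lambda(f^t-\fo))],$$
with equality at $\lambda=1$. Comparing left derivatives there gives $tD'(t)\le\E[(L-Q-P)(f^t)]$.

(iii) Moving $\fw$ towards $\fo$ cannot increase $L-Q$. Hence $L\ge Q+P$ at $\fw$. By \eqref{eq:NQP}, this yields $L\le(p+1)(L-Q)$ at $\fw$. Take expectations and note that $\E[L(\fw)]=S$.
\end{proof}

\section{Main results}\label{sec:main}

We treat affine delays first and polynomial delays next, and then give a condition under which nothing is lost. Throughout, let
$$g=\max_{t\in[0,1]}\big(C(\fo)-C(f^t)\big).$$
By \eqref{eq:taylor} and Proposition~\ref{prp:D}(i), $0\le g\le V$.

\subsection{Affine delay functions}

\begin{theorem}\label{thm:affine}
Let the delay functions be affine.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:ind} and~\ref{ass:supp}, there is $t$ in $[0,1]$ such that
\begin{equation}\label{eq:main}
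\eta(f^t)\ge\frac{2}{\Lambda+\ln(2\Lambda)},\qquad\Lambda=2+\ln(2nw).
\end{equation}
\item[(ii)] For every integer $m\ge2$, there is a toll-free instance with at most $4m^4e^m$ nodes and one random link that satisfies Assumption~\ref{ass:supp} and has $\eta^*\le2/(m-1)$.
\end{enumerate}
Consequently, the infimum of $\eta^*$ over the instances with at most $n$ nodes and independent free-flow times that satisfy Assumption~\ref{ass:supp} is
$$\frac{2}{\ln n+O(\ln\ln n)}.$$
\end{theorem}

\begin{proof}
(i) Since $N=P$, \eqref{eq:taylor} and Proposition~\ref{prp:D}(ii) give
\begin{equation}\label{eq:slope}
tD'(t)\le C(\fo)-C(f^t)\le g.
\end{equation}
In particular $g>0$, because $D(1)\ge G>0$. Concavity gives $D'\le V$, so
\begin{equation}\label{eq:int}
D(1)\le\int_0^1\min\{V,g/t\}\,dt=g\Big(1+\ln\frac Vg\Big).
\end{equation}

We now compare $D(1)$ with $G$. Let $\delta=\fw-\fo$ and $\delta^*=f^*-\fo$. The optimality of $\fw$ gives $L(f^*)-L(\fw)\le\langle\delta,\delta^*-\delta\rangle$. Hence
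$$L(f^*)-\|\delta^*\|_r^2\le L(\fw)-\|\delta\|_r^2+\langle\delta,\delta^*\rangle-\|\delta^*\|_r^2\le L(\fw)-\tfrac34\|\delta\|_r^2.$$
The expectation of the right-hand side is the average of $C(\fo)-C(f^1)$ and $D(1)$. Thus
\begin{equation}\label{eq:2G}
2G\le g+D(1).
\end{equation}
In the other direction, the flow $\fo+\delta/2$ saves exactly $D(1)/2$, so $D(1)\le2G$. By Proposition~\ref{prp:D}(iii), $V\le4nwG$.

Put $x=2G/g$. Then \eqref{eq:int} and \eqref{eq:2G} give $x\le\Lambda+\ln x$. Since $\ln x\le x/2$, we obtain first $x\le2\Lambda$ and then $x\le\Lambda+\ln(2\Lambda)$. This is \eqref{eq:main}.

(ii) This is proved in Example~\ref{ex:affine}. For the last claim, take the largest $m$ with $4m^4e^m\le n$, which is $\ln n-4\ln\ln n+O(1)$.
\end{proof}

The guarantee decays slowly: for independent links and a thousand nodes it exceeds $15\%$. It does not depend on the slopes, on the number of links, or on the laws of the shocks.

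\begin{remark}
Assumption~\ref{ass:supp} was used only to bound $V$. Without it, \eqref{eq:main} holds with $\Lambda=2+\ln(nwS/(2G))$. Moreover, \eqref{eq:main} holds as stated without Assumption~\ref{ass:supp} if $\Theta$ stays close enough to $\bar\theta$. Indeed, by continuity $\fw$ then uses only paths that minimize $A^\top\mu$, so Proposition~\ref{prp:D}(iii) applies.
\end{remark}

The tolls can sometimes be avoided even if the expected free-flow times of the paths differ. Let the \emph{electrical flow} $h$ minimize $\|h\|_r$ among unit $(o,d)$-flows with entries of either sign.

\begin{corollary}\label{cor:notoll}
Let the delays be affine, let Assumption~\ref{ass:ind} hold, and let $\rho=0$. Assume that $h\ge0$, and that the no information equilibrium $\bar f$ and, almost surely, the full information equilibrium use every link. Then some rationed rule, built on the untolled full information equilibrium, satisfies
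$$C(\bar f)-C(f^t)\ge\frac{2G}{\Lambda+\ln(2\Lambda)},\qquad\Lambda=2+\ln(2nw).$$
\end{corollary}
\begin{proof}
Define $L,Q,\fw,S,V,D$ with $\bar f$, $0$ and $\bar\theta+\ell(\bar f)$ in place of $\fo$, $\rho^\circ$ and $\mu$. The proofs above show that $D$ is concave and continuous, with $0\le D(t)\le Vt$. The network is acyclic, so $h\in\mc F$. Also, $\langle h,x\rangle=0$ for every circulation $x$. In the proof of Proposition~\ref{prp:D}(ii), contract $f^t$ towards $h$ instead of $\fo$. This gives
$$tD'(t)\le\E[\tau(\Theta,f^t)^\top(h-f^t)]=\tau(\bar\theta,\bar f)^\top h-C(f^t)=C(\bar f)-C(f^t),$$
where the last step uses that all paths have the same expected cost at $\bar f$.

The flows $(\fw+h)/2$ and $(\bar f+h)/2$ equalize the marginal path costs in the states $\Theta$ and $\bar\theta$, respectively. They are therefore $f^*$ and $\fo$. It follows that
$$4G=\E\|\fw-\bar f\|_r^2=2D(1)=S.$$
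Let $g$ now be the maximum of $C(\bar f)-C(f^t)$. If $g>V=4nwG$, we are done. Otherwise \eqref{eq:int} and \eqref{eq:2G} hold, and we conclude as before.
\end{proof}

\subsection{Polynomial delay functions}
To state the next result, let $\eta^*_\sigma$ denote the efficiency of the instance in which $\Theta$ is replaced by $\bar\theta+\sigma(\Theta-\bar\theta)$, with $0<\sigma\le1$.

\begin{theorem}\label{thm:poly}
Let the delay functions have degree at most $p$, with $p\ge2$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:ind} and~\ref{ass:supp}, $\eta^*\ge\frac14((p+1)nw)^{1-p^2}$. If $\Theta$ is also bounded, then
$$\liminf_{\sigma\to0}\eta^*_\sigma\ge\tfrac14((p+1)nw)^{1-p}.$$
\item[(ii)] For every $\epsilon>0$ and all large $n$, there is a toll-free instance with at most $n$ nodes and one bounded random link that satisfies Assumption~\ref{ass:supp} and has $\eta^*_\sigma\le n^{1-p+\epsilon}$ for all small $\sigma$.
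\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $q\ge2$ is such that $\E[N(f^t)]\le q\,\E[P(f^t)]$ for all $t$. By \eqref{eq:taylor} and Proposition~\ref{prp:D}(ii),
$$g\ge D(t)-q\big(D(t)-tD'(t)\big)$$
almost everywhere. Thus $t^{1/q-1}(D(t)+g/(q-1))$ is nonincreasing, and
$$D(1)\le t^{1/q-1}\Big(Vt+\frac g{q-1}\Big)\qquad\forall t\in(0,1].$$
Since $D(1)>0$, letting $t\to0$ excludes $g=0$. Taking $t=g/V$ and using Proposition~\ref{prp:D}(i) and (iii), we get
$$g\ge\Big(1-\frac1q\Big)^q\frac{D(1)^q}{V^{q-1}}\ge\tfrac14((p+1)nw)^{1-q}\,G.$$
By \eqref{eq:NQP}, we may always take $q=p^2$.

Now let $\Theta$ be bounded and $\sigma\to0$. By Proposition~\ref{prp:tv} and continuity of $\fw$, the oscillation of $f^t$ over the support of the state tends to zero, uniformly in $t$. Moreover, $D(t)\ge0$ gives $\E[Q(f^t)]\le\E[L(f^t)]=O(\sigma)$. Hence $f^t\to\fo$, uniformly in $t$ and in the state. As $\ell_e'(\fo_e)>0$ for all $e$, this implies $Q(f^t)\le(1+o(1))P(f^t)$. We may therefore take $q=p+o(1)$.

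(ii) This is proved in Example~\ref{ex:poly}.
\end{proof}

\subsection{A sufficient condition for optimality}
In the bad instances, all the variance sits on one link. The next result shows that, for small shocks and affine delays, no topology causes a loss when the variances are proportional to the slopes. This is the case, for instance, if both are proportional to the lengths of the roads. Unlike \cite[Proposition 5]{acc}, it requires neither injectivity of $A$ nor a Metzler condition.

\begin{proposition}\label{prp:exact}
Let the delays be affine and let Assumption~\ref{ass:supp} hold. Let $\Theta=\bar\theta+\sigma Y$, where $Y$ is bounded and has uncorrelated entries with $\E[Y_e]=0$ and $\E[Y_e^2]=r_e$. Then, for all small $\sigma>0$, the system optimum is the BWE of a rule.
\end{proposition}
\begin{proof}
Equip the space $\mc U$ spanned by $\mc F-\fo$ with the inner product $\langle\cdot,\cdot\rangle$. Define the random vector $U$ in $\mc U$ by $\langle U,u\rangle=-Y^\top u$ for all $u$ in $\mc U$. The hypothesis gives $\E[U]=0$ and $\E[\langle U,u\rangle U]=u$. As $\fo$ lies in the relative interior of $\mc F$, we have $\fo=A\zo$ for a positive $\zo$ in $\mc Z$, and $f^*=\fo+\sigma U/2$ for small $\sigma$. Denoting by $A_\gamma$ the columns of $A$, the path costs at $f^*$ satisfy
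$$c_\gamma-c_{\hat\gamma}=-\tfrac\sigma2\langle U,A_\gamma-A_{\hat\gamma}\rangle.$$

For each facet $i$ of the polytope $\mc F$, let $\nu^i$ be its outer unit normal and $a_i$ its area divided by the volume of $\mc F$. Write its centroid as $Az^i$, where $z^i\in\mc Z$ is supported on paths $\gamma$ with $A_\gamma$ in the facet. The divergence theorem gives
$$\sum_ia_i\nu^i=0,\qquad\sum_ia_i\langle\nu^i,u\rangle Az^i=u\quad\forall u\in\mc U.$$
Hence $z=\zo+\frac\sigma2\sum_ia_i\langle\nu^i,U\rangle z^i$ lies in $\mc Z$ for small $\sigma$, and $Az=f^*$. Finally,
$$\E[z_\gamma(c_\gamma-c_{\hat\gamma})]=-\frac{\sigma^2}4\sum_ia_iz^i_\gamma\langle\nu^i,A_\gamma-A_{\hat\gamma}\rangle\le0,$$
because $A_\gamma$ maximizes $\langle\nu^i,\cdot\rangle$ over $\mc F$ whenever $z^i_\gamma>0$. Thus $z$ satisfies \eqref{eq:ob}.
\end{proof}

\section{Examples}\label{sec:ex}

This section proves the upper bounds. All examples use a network in which one link $e_0$ lies on $J$ undirected cycles. Relieving $e_0$ of one unit of flow along cycle $j$ requires rerouting $k_j$ units of users, and $R_j$ is the total slope of that cycle. When the $k_j$ grow geometrically, the optimum reroutes many users on the long cycles. These users learn something about the state and would rather exploit it on a shorter cycle. The following result turns this deviation into a bound on every policy.

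\begin{proposition}\label{prp:constr}
Let $p\ge1$, $J\ge2$, $k_1,\dots,k_J\ge2$ and $s_1,\dots,s_J\ge1$ be integers. Let $a,\lambda,\beta,R_1,\dots,R_J$ be positive numbers with $ak_{j-1}\le k_j-1$ for $j\ge2$. With $x_{J+1}=0$, assume that the quadratic form
$$\Psi(\xi,x)=\beta\xi^2+\sum_{j=1}^J\Big[\frac{p+1}2R_jx_j^2-s_j\xi x_j+\lambda(R_jx_j-s_j\xi)(x_j-ax_{j+1})\Big]$$
is positive definite on $\R\times\R^J$, and let
$$\bar\eta>\frac{2(p+1)\beta}{\sum_js_j^2/R_j}.$$
Then there is a toll-free instance with $4+2\sum_j(k_j-1)$ nodes, injective $A$, delays of degree at most $p$, and state $\Theta=\bar\theta+\sigma Xb$ with $X$ uniform on $\{-1,1\}$, such that $\eta^*\le\bar\eta$ for all small $\sigma>0$. For these $\sigma$, Assumptions~\ref{ass:ind} and~\ref{ass:supp} hold with $w=\max_js_j$, and the system optimum uses all paths in both states. If all $s_j=1$, only one link is random. If $p=1$, all paths have the same expected free-flow time.
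\end{proposition}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

For the first two examples, fix $a>1$ and take
$$s_j=1,\qquad\lambda=\frac1{a-1},\qquad\beta=\frac a{2(a-1)},\qquad R_j=\alpha^{2-2j},\qquad\alpha=1+\frac{(p-1)(a-1)}{2a}.$$
Let $k_1=2$ and $k_j=\lceil ak_{j-1}\rceil+1$. Then $k_j\le2Ja^J$, so there are at most $4J^2a^J$ nodes. Note that $\lambda a=1+\lambda=2\beta$ and $\frac{p+1}2+\lambda=2\beta\alpha$. With $u_0=\xi$, $u_j=\sqrt{R_j}\,x_j$ and $u_{J+1}=0$, the terms containing $\xi$ telescope, and
$$\Psi=\beta\Big[\xi^2-2\xi u_1+2\alpha\sum_{j=1}^Ju_j(u_j-u_{j+1})\Big]\ge\beta\sum_{j=0}^J(u_j-u_{j+1})^2.$$
Here we used $\alpha\ge1$ and $2\sum_{j=1}^Ju_j(u_j-u_{j+1})=u_1^2+\sum_{j=1}^J(u_j-u_{j+1})^2$. Thus $\Psi$ is positive definite, and Proposition~\ref{prp:constr} applies with any
\begin{equation}\label{eq:etabar}
\bar\eta>\frac{(p+1)\,a}{(a-1)\sum_{j=1}^J\alpha^{2j-2}}.
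\end{equation}

\begin{ex}[Affine delays]\label{ex:affine}
Let $p=1$, so that $\alpha=1$, and take $a=1+1/m$ and $J=m^2$. The network has at most $4m^4e^m$ nodes. The right-hand side of \eqref{eq:etabar} equals $2(m+1)/m^2$, which is less than $2/(m-1)$. This proves Theorem~\ref{thm:affine}(ii). Apart from the Metzler condition, the instance meets every hypothesis of \cite[Proposition 5]{acc}. By Remark~\ref{rem:anytoll} in the Appendix, the bound persists under any other flat tolls.
\end{ex}

\begin{ex}[Polynomial delays]\label{ex:poly}
Let $p\ge2$. Fix $a$, and let $J$ be the largest integer with $4J^2a^J\le n$. As $n\to\infty$, the right-hand side of \eqref{eq:etabar} is $n^{-2\ln\alpha/\ln a+o(1)}$. Since $2\ln\alpha/\ln a\to p-1$ as $a\to1$, choosing $a$ close to $1$ proves Theorem~\ref{thm:poly}(ii).
\end{ex}

\begin{ex}[Correlated links]\label{ex:corr}
Let $p=1$, $k_j=2$, $a=1/2$, $\lambda=\beta=1$, $s_j=4^{J-j}$ and $R_j=s_j^2$. With $u_0=\xi$, $u_j=s_jx_j$ and $u_{J+1}=0$,
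$$\Psi=\xi^2+2\sum_{j=1}^J(u_j-\xi)(u_j-u_{j+1})=\sum_{j=0}^J(u_j-u_{j+1})^2.$$
We obtain an affine instance with $n=2J+4$ nodes and $\eta^*\le5/J$. Hence no bound of order $1/\ln n$ holds under arbitrary correlation. Here $w=4^{J-1}$, so the logarithmic dependence on $w$ in \eqref{eq:main} is also of the right order.
\end{ex}

\section{Conclusion}\label{sec:concl}
We measured how far private information can replace state-dependent control in networks with one origin-destination pair, independent free-flow times, and a best state-independent flow that uses every link and is sustained by flat tolls. With affine delays, the worst-case efficiency is $(2+o(1))/\ln n$. A one-parameter family of rules attains this guarantee, and neither garbling nor other flat tolls improve its leading term. With delays of degree $p\ge2$ and vanishing shocks, the worst case is $n^{1-p+o(1)}$.

For such delays and shocks of arbitrary size, our bounds leave the exponent between $1-p^2$ and $1-p$. Several origin-destination pairs and random capacities also remain open, as the proof of Proposition~\ref{prp:value} covers neither.

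\appendices
\section{Proof of Proposition \ref{prp:constr}}

The construction has three auxiliary parameters. We choose $\kappa>0$ small, then $\epsilon>0$ small, then $M$ large. The shock size $\sigma$ is chosen last.

\subsection{The network}
Start with a link $e_0$ from a \emph{left} node to a \emph{right} node. For each $j$, join its endpoints by an undirected path of $2k_j-1$ links through $2k_j-2$ new nodes, so that left and right nodes alternate. Direct all these \emph{core} links from left to right. Add a \emph{feeder} link from $o$ to each left node and from each right node to $d$. Every $(o,d)$-path contains exactly one core link and is determined by it, so we identify paths with core links. In particular, $A$ is injective.

The $j$-th added path forms a cycle with $e_0$. Let $\mc V_j$ be its node set. Its links split into two perfect matchings $\mc I_j^+$ and $\mc I_j^-\ni e_0$ of $\mc V_j$, each with $k_j$ links. Put
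$$\chi^j=\1_{\mc I_j^+}-\1_{\mc I_j^-},\qquad\zo=\sum_jv_j\big(\1_{\mc I_j^+}+\1_{\mc I_j^-}\big),$$
where $v_j=\kappa v_{j-1}$ and $v_1$ is fixed by $\1^\top\zo=1$.

Let $B$ consist of the rows of $A$ that correspond to feeders, indexed by the core nodes. If $B\delta$ vanishes at the new nodes of cycle $j$, then $\delta$ is a multiple of $\chi^j$ along the $j$-th added path. It follows that $\chi^1,\dots,\chi^J$ form a basis of $\ker B$. For vectors indexed by the core nodes, write $\|x\|_*^2=\sum_ix_i^2/(B\zo)_i$.

\subsection{The deviation}
Define a matrix $T_0$ in $\R_+^{\Gamma\times\Gamma}$ by its columns. For $j\ge2$, the column of $\gamma\in\mc I_j^+$ is $\frac a{k_j}\1_{\mc I_{j-1}^+}$, and the column of $\gamma\in\mc I_j^-\setminus\{e_0\}$ is $\frac a{k_j-1}\1_{\mc I_{j-1}^-}$. All other columns are zero. The column sums are at most $1$ because $ak_{j-1}\le k_j-1$.

We have $T_0\zo\le a\kappa\zo\le\zo/2$ for small $\kappa$. Let $\nu$ be the probability vector proportional to $\zo-T_0\zo$, so that $\nu\le2\zo$. Then
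$$T=T_0+\nu(\1^\top-\1^\top T_0)$$
is stochastic and, with $\chi^0=0$,
\begin{equation}\label{eq:T}
T\zo=\zo,\qquad T\chi^j=a\chi^{j-1}.
\end{equation}

We claim that, for small $\kappa$,
\begin{equation}\label{eq:contr}
\|BT\delta\|_*\le\|B\delta\|_*\qquad\text{whenever }\1^\top\delta=0.
\end{equation}
Let $\psi_j(\delta)$ be the average of $\delta$ over $\mc I_j^+$ plus its average over $\mc I_j^-\setminus\{e_0\}$. For $\1^\top\delta=0$,
$$BT\delta=a\sum_{j\ge2}\psi_j(\delta)\big(\1_{\mc V_{j-1}}-k_{j-1}B\nu\big).$$
The functional $\psi_j$ vanishes whenever $B\delta$ vanishes at the new nodes of cycle $j$. It is therefore a linear combination of these entries of $B\delta$, with coefficients independent of $\kappa$. At these nodes $B\zo$ equals $2v_j$, so $|\psi_j(\delta)|\le O(\sqrt{v_j})\|B\delta\|_*$. Moreover, $\|\1_{\mc V_{j-1}}\|_*^2\le k_{j-1}/v_{j-1}$ and $\|B\nu\|_*^2\le8$. Since $v_j=\kappa v_{j-1}\le\kappa$, we get $\|BT\delta\|_*\le O(\sqrt\kappa)\|B\delta\|_*$, which proves \eqref{eq:contr}.

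\subsection{The delays and the state}
For each $j$, mark one link of $\mc I_j^+$ and one link of $\mc I_j^-\setminus\{e_0\}$. Each polynomial $\ell_e(f_e)$ is the sum of those of the following terms that apply to link $e$:
\begin{enumerate}
\item $R_jf_e^p/(2pv_j^{p-1})$ on the two marked links of cycle $j$;
\item $\epsilon f_e/\zo_e$ on every core link;
\item $(M+\omega_i)f_e/(B\zo)_i$ on the feeder of node $i$.
\end{enumerate}
The vector $\omega$ is chosen as follows. At the flow $A\zo$, the terms of the first kind contribute $R_jv_j/2$ to $f_e\ell_e'(f_e)$ on both marked links of cycle $j$. The vector of these contributions is orthogonal to $\ker B$, so it equals $-B^\top\omega$ for some $\omega$. We take $M>\max_i|\omega_i|$. At $A\zo$, the sum of $f_e\ell_e'(f_e)$ along every path is then $\epsilon+2M$.

Let $\bar\theta$ vanish on the feeders. Choose it positive on the core links, so that all paths have the same mean delay at $A\zo$. All marginal path costs then agree. Hence $\fo=A\zo$, Assumption~\ref{ass:supp} holds, and the instance is toll-free. If $p=1$, then $\ell(\fo)=\rho^\circ$, so $A^\top\bar\theta$ is a multiple of $\1$.

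Let $b$ equal $1$ on $e_0$, $s_j-1$ on the marked link of $\mc I_j^-$, and $0$ elsewhere. Then $b^\top A\chi^j=-s_j$, and the entries of $A^\top b$ lie in $[0,\max_js_j]$. For small $\sigma$ the state is nonnegative and, by continuity, the optimal path flow is positive.

\subsection{The certificate}
Write $\delta=z-\zo$, $\xi=\sigma X$ and $f=\fo+A\delta$. Up to a multiple of $\1$, the vector of path costs is
$$\tilde c(\xi,\delta)=A^\top\big(\ell(f)-\ell(\fo)+\xi b\big).$$
Multiply \eqref{eq:ob} by $T_{\hat\gamma\gamma}$ and sum over all pairs of paths. Since $T$ is stochastic and $T\zo=\zo$, every BWE satisfies
\begin{equation}\label{eq:agg}
\E[\tilde c(\xi,\delta)^\top(I-T)\delta]\le0.
\end{equation}
Define
$$W(\xi,\delta)=\beta\xi^2+\xi b^\top A\delta+(Q+N)(f)+\lambda\,\tilde c(\xi,\delta)^\top(I-T)\delta.$$
We show that $W\ge0$ on the compact set $\mc K=[-1,1]\times(\mc Z-\zo)$.

Split $W=W_1+\epsilon W_2+W_3$ according to the three kinds of delay terms, placing all terms that contain $\xi$ in $W_1$. Then $W_2$ is a quadratic form in $\delta$. By \eqref{eq:contr} and the Cauchy--Schwarz inequality,
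\begin{equation}\label{eq:W3}
W_3\ge\big(M-(1+2\lambda)\max_i|\omega_i|\big)\|B\delta\|_*^2.
\end{equation}

Consider first the subset $\mc K_0$ of $\mc K$ on which $B\delta=0$. There $\delta=\sum_jx_j\chi^j$ with $|x_j|\le v_j$, and \eqref{eq:T} gives $(I-T)\delta=\sum_j(x_j-ax_{j+1})\chi^j$. The marked links of cycle $j$ carry the flows $v_j\pm x_j$. By the binomial theorem, their terms of the first kind contribute at least $\frac{p+1}2R_jx_j^2$ to $Q+N$. They contribute $R_jx_j(1+\phi(x_j/v_j))$ to $\tilde c^\top\chi^j$, where
$$\phi(u)=\frac{(1+u)^p-(1-u)^p}{2pu}-1$$
is an even polynomial with nonnegative coefficients and $\phi(0)=0$. Therefore
$$W_1\ge\Psi(\xi,x)+\lambda\sum_jR_j\,\phi(x_j/v_j)\,x_j(x_j-ax_{j+1}).$$
The $j$-th summand can be negative only if $|x_j|<a|x_{j+1}|\le a\kappa v_j$, and then $\phi(x_j/v_j)=O(\kappa^2)$. The form $\Psi$ is positive definite and independent of $\kappa$. So $W_1\ge\Psi/2$ on $\mc K_0$ for small $\kappa$. For small $\epsilon$ we then have
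\begin{equation}\label{eq:K0}
\tilde W:=W_1+\epsilon W_2\ge\Psi/4\qquad\text{on }\mc K_0.
\end{equation}

The polynomial $\tilde W$ does not depend on $M$ and has no terms of degree below two. Hence $|\tilde W|=O(\|(\xi,\delta)\|^2)$ on $\mc K$. As $\zo$ is positive, $\mc K_0$ is a neighborhood of the origin in $\R\times\ker B$. By \eqref{eq:K0}, the quadratic part of $\tilde W$ is positive definite on that space.

Suppose that, along a sequence $M\to\infty$, there are points $(\xi_M,\delta_M)$ in $\mc K$ with $W<0$. These points are nonzero, and \eqref{eq:W3} forces $\tilde W(\xi_M,\delta_M)<0$ and $\|B\delta_M\|_*=o(\|(\xi_M,\delta_M)\|)$. Pass to a convergent subsequence. A nonzero limit lies in $\mc K_0$ and contradicts \eqref{eq:K0}. If the limit is zero, the normalized points accumulate at a unit vector of $\R\times\ker B$ at which the quadratic part of $\tilde W$ is nonpositive, again a contradiction. Thus $W\ge0$ on $\mc K$ for large $M$.

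\subsection{The efficiency}
Let $\sigma\le1$. By \eqref{eq:taylor}, \eqref{eq:agg} and $W\ge0$, every BWE of every policy satisfies
$$C(\fo)-C(f)=-\E[\xi b^\top A\delta+(Q+N)(f)]\le\beta\sigma^2.$$
On the other hand, the path flow $\zo+\sum_jx_j\chi^j$ with $x_j=s_j\xi/((p+1)R_j)$ is feasible for small $\sigma$ and leaves the feeder flows unchanged. Evaluating \eqref{eq:taylor} at this flow gives
$$G\ge\sigma^2\Big(\frac1{2(p+1)}\sum_j\frac{s_j^2}{R_j}-O(\epsilon)-O(\sigma^2)\Big),$$
with constants independent of $M$. For small $\epsilon$ we conclude that $\limsup_{\sigma\to0}\beta\sigma^2/G<\bar\eta$, which completes the proof. \hfill$\square$

\begin{remark}\label{rem:anytoll}
For $p=1$ and small $\sigma$, the bound $\eta(f)\le\bar\eta$ holds for the BWEs under all flat tolls. Indeed, let $f$ be such a BWE with $C(f)\le C(\fo)$. By \eqref{eq:taylor} and injectivity of $A$, $\E\|\delta\|^2=O(\sigma^2)$. So $\E[z_\gamma]$ is bounded away from zero, and \eqref{eq:ob} gives
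$$\E[z_\gamma]\,\E[c_\gamma-c_{\hat\gamma}]\le-\mathrm{Cov}(z_\gamma,c_\gamma-c_{\hat\gamma})=O(\sigma^2),$$
uniformly in the tolls. Thus the entries of $\E[c]$ agree up to $O(\sigma^2)$. Put $\hat\delta=\delta-\E[\delta]$, so that $c=\E[c]+\tilde c(\xi,\hat\delta)$. Aggregating \eqref{eq:ob} by $T$ now gives $\E[\tilde c(\xi,\hat\delta)^\top(I-T)\hat\delta]\le O(\sigma^3)$. As $W$ is a quadratic form, it is nonnegative whenever $\1^\top\delta=0$, and in particular at $(\xi,\hat\delta)$. Therefore
$$C(\fo)-C(f)\le-\E\big[\xi b^\top A\hat\delta+\|A\hat\delta\|_r^2\big]\le\beta\sigma^2+O(\sigma^3).$$
\end{remark}

\end{document}
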